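# An Asymptotically Uniformly Best Randomized Rule for the Two-Armed Bandit with Finite Memory

Claude

*Autonomous unpublished manuscript*

**1. Summary.** For each large $r$ we construct one randomized rule with memory $r$ which, without knowing the coins, does asymptotically as well as the best rule designed for the given pair. The criterion is the limiting proportion of tosses made with the better coin, in the worst case over the initial memory and the labelling of the coins. The shortfall in this proportion tends to zero as $r\to\infty$, uniformly over all pairs of distinct biases in $(0,1)$. We compute the optimal proportion to within $o(1)$, and show that the minimax loss in the proportion of heads is asymptotic to $1.047\ldots\sqrt r/4^r$.

**2. The problem and the rules.** Coins 1 and 2 fall heads with unknown probabilities $p_1,p_2\in(0,1)$. Put $\theta=(p_1,p_2)$ and $q_i=1-p_i$. A toss is recorded as a symbol of $\Sigma=\{1H,1T,2H,2T\}$, and the *state* is the word formed by the last $r$ symbols. A *rule with memory $r$* assigns to each state the probability of tossing coin 1 next. The problem of choosing this rule is due to Robbins [11].

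For $p_1\ne p_2$, let $F(R,\theta)$ be the limiting expected proportion of tosses which the rule $R$ makes with the better coin, minimized over initial states and over the two labellings. The corresponding loss in the proportion of heads is $|p_1-p_2|(1-F)$. Let $F_r^*(\theta)=\sup_R F(R,\theta)$, where the rule may be chosen with knowledge of $\theta$. Write

$$a=\log\frac{p_1}{p_2},\quad b=\log\frac{q_2}{q_1},\quad D=\sqrt{a^2+b^2},\quad N=\frac{4^r}{6\sqrt{\pi r}},\quad \psi(x)=\frac1{1+e^{-x}}.$$

The rules of Robbins [11], Isbell [8], and Smith and Pyke [13] alternate long runs of one coin with tests of the other. Smith and Pyke conjectured that one of their rules is uniformly best. Samuels [12] improved all these rules by starting the tests only with small probability. For his randomized memory-wheel rule, with $p_1>p_2$, the least upper bound of $\log[F/(1-F)]$ is $(2^{r-1}-2)a+2^{r-1}b$.

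Geiger, Eloy and Wyart [6], using a conjecture on necklaces, also reach the order $2^r$, and they conjecture that their rule is optimal. The theory of Cover and Hellman [3] gives an upper bound of order $4^r$.

We shall prove the following.

**Theorem 1.** *For each $\eta\in(0,1)$ there are $\delta>0$ and $r_0$ with this property. For every $r\ge r_0$ and $\varepsilon>0$ there is a single rule $R$ with memory $r$ such that*

$$F(R,\theta)\ge\psi(ND/8)-\varepsilon\quad\text{for all }\theta,$$

$$F(R,\theta)\ge\psi((1-\eta)ND)-\varepsilon\quad\text{for all }\theta\text{ with }D\le\delta .$$

**Theorem 2.** *There are an absolute constant $C$ and a sequence $\eta_r\to0$ such that, for large $r$ and all $\theta$ with $D\le1$,*

$$F_r^*(\theta)\le\psi\big((1+\eta_r)ND+C4^rD^2\big).$$

**Theorem 3.** *There are rules $R_r$ with memory $r$, not depending on $\theta$, such that as $r\to\infty$:*

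*(a) Both $F(R_r,\theta)$ and $F_r^*(\theta)$ equal $\psi(ND)+o(1)$, uniformly in $\theta$.*

*(b) If $\theta$ varies so that $\sqrt r\,D\to0$ and $ND$ stays away from $0$, then $\log[F/(1-F)]\sim ND$ for both $F=F(R_r,\theta)$ and $F=F^*_r(\theta)$.*

*(c) The maximum loss of $R_r$, and the minimax loss over all rules with memory $r$, are both asymptotic to*

$$3\sqrt{\pi/2}\;\max_{x>0}\frac{x}{1+e^x}\cdot\frac{\sqrt r}{4^r}=1.047\ldots\frac{\sqrt r}{4^r}.$$

The rules have two ingredients. The first is a supply of very long tests, which together use nearly a third of the states. The second is a network of these tests, in which small tests decide in which direction the large ones are run.

*2.1. Networks of tests.* For a word $w$, let $P_\theta(w)$ be the product of the probabilities of its outcomes. Let $V(w)=(X,Y,Z)$, where

$$X=\#1H-\#2H,\qquad Y=\#2T-\#1T,\qquad Z=\#\text{heads}-\#\text{tails}.$$

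For a uniformly random state, $V/\sqrt r$ tends in law to the centered Gaussian measure $\gamma$ with independent coordinates of variances $\frac12,\frac12,1$.

A *network* is a finite strongly connected directed graph without loops, with two distinguished vertices named 1 and 2. Each edge $e$ carries a compact set $U_e\subset\mathbb R^3$ of positive measure and with null boundary, and these sets are disjoint. Two edges are *cousins* if a change of signs of coordinates carries one set onto the other. They are *twins* if this can be done without changing the third sign. The network stays fixed as $r\to\infty$.

**Proposition.** *For large $r$ there are words $w_e$ such that cousins have equal lengths, twins also have equal numbers of heads, and*

$$|w_e|=\frac{4^r}{3}\big(\gamma(U_e)+o(1)\big),\qquad V(w_e)=\frac{4^r}{3\sqrt r}\Big(\int_{U_e}v\,d\gamma(v)+o(1)\Big).\tag{2.1}$$

*They have the following property. Given constants $c_e>0$, let $\mu_\theta$ be the stationary law of the continuous-time chain on the network with rates $c_eP_\theta(w_e)$. For every $\varepsilon>0$ there is a rule with memory $r$ which, for all $\theta$ and all initial states, uses coin $i$ with limiting expected frequency at least $\mu_\theta(i)-\varepsilon$, for $i=1,2$.*

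The rest of this section constructs the rule, and Section 3.1 completes the proof. Put

$$\ell=\lceil(\log r)^2\rceil,\qquad\lambda=10\ell^2,\qquad d=\ell^5 .$$

Distance between words is Hamming distance, and *far* means at distance greater than $3\lambda$. A *code word* is a state with $Y\equiv0\pmod 3$.

For the most part a test copies a code word cyclically. After a wrong outcome we can play so that any code word reached is lexicographically smaller, and a failure then sends the test backward. This order is useful only until the copying passes the position from which the order is read. At that position the test must therefore be isolated from its neighbors. The next two lemmas provide the means.

*2.2. Frames and a schedule.* Index positions modulo $r$. The pair $(y,t)$ represents the state $y_{t+1}\cdots y_{t+r}$, and $t$ is its *phase*. The next toss overwrites position $t+1$ and advances the phase.

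**Lemma 1.** *Let $\rho\ge1$ be at most a fixed power of $\log r$. There is a set $\mathcal G$ of $(1-o(1))4^r/r$ words such that any two rotations of members of $\mathcal G$, through different amounts, are at distance greater than $\rho$.*

*Proof.* Let $\chi_i=\pm1$ indicate the coin of $y_i$, and put $T=r^{3/5}$. Draw an infinite sequence of independent uniform templates $c\in\{\pm1\}^r$, with scores $f_j(y)=\sum_i c_i\chi_{i+j}$. Put $y$ in $\mathcal G$ if the first template with $\max_jf_j(y)\ge T-\rho$ has $f_0(y)>T+\rho$ and all its other scores below $T-\rho$.

Changing $\rho$ symbols changes a score by at most $2\rho$. So if rotations of two members are within distance $\rho$, they have the same first template and the same large score. They were therefore rotated equally.

By the bounded differences inequality, all but $o(4^r)$ words satisfy $\sum_i\chi_i\chi_{i+j}\le r/2$ for every $j\ne0$. For such a word and $i\ne j$, Hoeffding's inequality applied to $f_i+f_j$ gives

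$$\Pr(f_i\ge T-\rho,\ f_j\ge T-\rho)\le\exp\{-(\tfrac23+o(1))r^{1/5}\}.$$

The normal approximation to the symmetric binomial tail has relative error $o(1)$ at $o(r^{1/6})$ standard deviations [4, Chapter VII]. Hence

$$\Pr(f_0>T+\rho)\sim\Pr(f_0\ge T-\rho)=\exp\{-(\tfrac12+o(1))r^{1/5}\}.$$

Thus some rotation of the word belongs to $\mathcal G$ with probability $1-o(1)$. Take expectations. ∎

Tile $\mathbb Z^2$ by translates of the box $\{-d^6,\dots,d^6\}^2$, and use the $\ell^1$ distance. Tokens will be placed and moved identically in all boxes. In a *move*, two tokens symmetric about the center of the box take opposite unit steps to vacant points.

**Lemma 2.** *Tokens can be placed on a fraction $1-o(1)$ of the box, divided into centrally symmetric groups of types $j=1,2,\dots$, and given $d^{O(1)}$ moves, so that:*

*(i) each token ends at the reflection of its starting point;*

*(ii) tokens of different groups, including groups in different boxes, are always at least $d$ apart;*

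*(iii) for each $j$ there is a moment at which every token of type $j$ is "parked", that is, at least $4d$ from every other token.*

*Proof.* Put $K=d^6-4d$. Fill $[-K,K]$ as far as possible with intervals $I_j$ of $d^2$ integers, separated by gaps of $d$ integers. The group of type $j$ occupies $I_j\times(d^5,K]$ and its reflection.

The parking points are the nonzero points $(x,y)$ of $(4d\mathbb Z)^2$ with $|x|\le d^6/2$ and $|y|\le d^5/2$. There are about $d^9/16$ of them, whereas a group has at most $2d^8$ tokens.

Treat the groups in turn. Move the upper tokens one at a time, lowest first, straight down to the strip $|y|\le d^5/2+1$, $|x|\le K$, and then within the strip to vacant parking points. The lower tokens move symmetrically. Next exchange each parked token with its reflection. Finally reverse the moves that parked the group. All the routes exist, and can avoid the center, because deleting $(4d\mathbb Z)^2$ leaves the strip connected. ∎

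*2.3. The wheels.* Starting at position 1, lay out a *counter* of $3d$ positions, followed by one block for each move of Lemma 2, in order. At the moment when type $j$ is parked, insert $d$ *exit blocks*, a *pause* of $2\lambda$ positions, and $d$ *entry blocks*. The last position $t_j$ before this pause is the *origin* for type $j$. Give every block a length $m$ equal to the cube of the total number of blocks. The whole layout has length $z=d^{O(1)}$.

The *site* of a word is a point of $\mathbb Z^2$, defined up to a fixed shift which is chosen below. Its second coordinate counts the coin-2 symbols in the blocks of vertical moves. Its first coordinate counts those in all other blocks and in the pauses. The distance between two sites is at most the distance between the words.

The subsets of an $n$-set can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains, each member of a chain being obtained from its predecessor by adding one element [1]. Fix such a partition for each possible set of head positions in a block. The *subset* of a block is its set of $2H$ positions. Call a word *good* if:

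1. every $\ell$ cyclically consecutive positions contain $2T\,2T\,1T$;
2. the counter contains at least $d$ heads;
3. no block has its subset at an end of its chain;
4. its site is the starting point of a token.

All but $o(4^r)$ words satisfy conditions 1–3. For condition 3, note that each block fails with probability $O(m^{-1/2})$. Averaging over the shift gives the same for condition 4. Take $\mathcal G$ from Lemma 1 with $\rho=5z$. Its $r$ rotations are disjoint, so after replacing $\mathcal G$ by one of them we may assume that all but $o(4^r/r)$ of its words are good.

Define a motion on pairs $(y,t)$ as follows. The symbol being overwritten is copied, except that $1H$ and $2H$ are interchanged in two cases:

- The position is one of the first $d$ head positions of the counter, and all the earlier head positions there now show $1H$.
- The position is in the block of a move, and the interchange both replaces the subset by a neighbor in its chain and carries the site across a lattice edge travelled in that move.

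For each position this operation is an involution of $\Sigma^r$, so the motion is a permutation. A *wheel* is the orbit of $(y,0)$, where $y\in\mathcal G$ is a good code word.

In each revolution the counter increases by one modulo $2^d$. In the first revolution the site follows its token. In the second it follows the reflected token, and this undoes the changes in the blocks. Hence each wheel has exactly $r2^d$ members and belongs to one group. Its tail symbols never change.

Wheel states with different phases are far apart by Lemma 1. Consequently the states of all the wheels are distinct code words. They include all but $o(4^r)$ of the code words, since each good code word of $\mathcal G$ supplies $r$ of them in its first revolution.

Assign a wheel to the edge $e$ if all its states have $V/\sqrt r\in U_e$. Along a wheel $V$ varies by $O(z)$. So the wheels of $e$ cover all but $o(4^r)$ of the code words with $V/\sqrt r\in U_e$.

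Interchanging $1H$ with $2H$, or $1T$ with $2T$, preserves the code and the number of heads. By discarding wheels with $o(4^r)$ states in all, we can therefore give twins equally many wheels with each number of heads. Cousins have equal Gaussian measure. A further discard of the same order, matched among twins, gives cousins equally many wheels.

Now open each wheel into a *segment*. Suppose its type is $j$, and choose one of its $2^d$ passages through the origin $t_j$, called the *cut*. Start there and go once around the wheel, with two alterations:

- At the start, the subset of each entry block of type $j$ is replaced by its predecessor. It is restored when that block is first rewritten.
- In the final passage through the exit blocks of type $j$, each subset is replaced by its successor.

If $p$ is the site at the cut, the segment starts at site $p-(d,0)$ and ends at site $p+(d,0)$. The phase and site show which blocks are currently altered. Thus all segment states are distinct, and each determines the wheel state from which it came. We also regard a segment as a word of length $r+r2^d$.

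The *key* of a segment is $\sum 2^i$, summed over those $1\le i\le r$ for which position $t_j+i$ is a tail. List the segments of $e$ as $A_1,\dots,A_{K_e}$, so that within each group the keys are nondecreasing.

*2.4. The tests.* Give vertices 1 and 2 the coin patterns $111\cdots$ and $222\cdots$. Give the other vertices distinct periodic patterns $(1^k2)^\infty$, $k\ge1$. No pattern contains $221$, and for some constant $n_0$ no two patterns share a factor of length $n_0$. The *trap* of a vertex is the set of states whose last $\lambda$ coins follow its pattern. The *home* of an edge is the trap of its initial vertex.

The *test* for $e$ is the word

$$x^0\,u_0\,A_1\,u_1\,A_2\cdots A_{K_e}\,u_{K_e}\,f,$$

where $x^0$, $f$ and the $u_i$ have length $r$. The coins of $x^0$ form a fixed factor of the home pattern, the same for all tests with that home. The coins of $f$ follow the pattern of the final vertex. The first $\lambda$ outcomes of $f$ are heads, and so are the first and last $\ell^4$ outcomes of each $u_i$.

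Choose all remaining coins and outcomes, and all cuts, uniformly and independently, conditioned on the following.

- Each $u_i$ has $\lfloor r/2\rfloor$ heads, and every $\ell$ consecutive coins in it contain $221$.
- The first coin of $u_0$ does not continue the pattern of $x^0$, and the last coin of $u_{K_e}$ does not extend the pattern of $f$ backward.
- The word $x^0$ has $\lfloor r/2\rfloor$ heads, and half of its coin-1 symbols, rounded down, are heads.

Count $(x^0,u_0)$ as one variable, and likewise $(u_{K_e},f)$. The variables remain independent, and each is conditioned on an event of probability at least $r^{-2}$.

Let $w_e$ be the test stopped after $\lambda-1$ symbols of $f$. A *window* is a factor of length $r$ at a given place in a test. Among the windows of $w_e$, only $x^0$ lies in a trap.

The *link windows* are those not contained in a segment, together with the last window and the first $2\lambda+1$ windows of every segment. The other windows are *inner*.

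**Lemma 3.** *The choices can be made so that any two windows which are not far apart are inner windows with the same test, group and phase. In particular all windows are distinct.*

*Proof.* Inner windows of different tests are far apart because the sets $U_e$ are at positive distance. Different phases are separated by Lemma 1, and different groups by Lemma 2.

Call a link window *short* if fewer than $3\ell^4$ of its symbols lie outside segments. A short window inherits a phase from its segment, and Lemma 1 separates it from inner and short windows of other phases.

At the end of a segment, a short window has phase in $[t_j,t_j+3\ell^4]$ and site within $3\ell^4$ of $p+(d,0)$. At these phases inner windows can be displaced from their tokens only to the left. At the start of a segment, a short window has phase in $[t_j-3\ell^4,t_j+2\lambda]$ and site within $3\ell^4$ of $p-(d,0)$. At these phases inner windows can be displaced only to the right. By Lemma 2(iii), short windows are therefore far from inner windows, and short windows at ends are far from short windows at starts.

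A link window which is not short contains $\ell^4$ consecutive heads or $r-\ell^4$ consecutive coins of a pattern. By condition 1 it is far from all inner windows.

It remains to separate the link windows from one another. The last window of a segment determines its wheel and its cut. So the expected number of segments ending in a given state is at most $2^{-d}$. Consider windows made of the last $r-t$ symbols of a segment and the next $t$ symbols. The expected number of these equal to a given state is at most

$$4^t2^{-d}\cdot r^2\,4^{-t}\,2^{2\ell^4}.$$

The same argument applies at the starts of segments. Only $O(r)$ windows meet an $x^0$ or an $f$, and each has point probabilities at most $r^22^{-\ell^4}$. Altogether, the expected number of link windows equal to a given state is at most $2^{-\ell^4/2}$.

Fix a link window $W$. It depends on at most two variables. Among the link windows sharing no variable with $W$, the expected number not far from $W$ is at most $(4r)^{3\lambda}2^{-\ell^4/2}$.

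There are $O(r)$ link windows $W'$ sharing a variable with $W$. If both are short, they have different phases, or one is at a start and the other at an end. They are then far apart.

Otherwise one of the two contains $\ell^4$ random outcomes. Before conditioning, these are fair bits, and they are compared either with independent symbols or with the same sequence at a nonzero shift. Reveal them so that the compared symbol is always known first. Each comparison then disagrees with probability $\frac12$. So $W$ and $W'$ fail to be far apart with probability at most $r^4(\ell^4+1)^{3\lambda}2^{-\ell^4}$.

We now use the local lemma in the following form [10]: finitely many events can all be avoided if each has probability at most $\frac18$ and the probabilities of its neighbors in a dependency graph sum to at most $\frac14$. Take one event for each pair of link windows, namely that they are not far apart. An event involves at most four variables, and a variable affects $O(r)$ link windows. The estimates above make all the required sums $o(1)$. ∎

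*2.5. Recovery from a failure.* The windows $u_1,\dots,u_{K_e-1}$ are called *gates*. A *slip* is a state obtained in one of two ways: by reversing the newest outcome of a window of $w_e$ other than $x^0$, or by tossing at a gate the coin which the test does not prescribe. A slip is *internal* if it arises from a segment window other than the first or last.

**Lemma 4.** *From each slip there is a strategy, possibly using the whole past, which for all outcomes reaches one of the following in a bounded number of tosses: the home trap or, for an internal slip only, a window of an earlier segment of the same test. Before that it visits no window and no trap, and it stays within distance $3\lambda/2$ of the windows of its test.*

*Proof.* To *go home* means to toss the home pattern until the home trap is reached. This takes at most $\lambda$ tosses.

Suppose the slip is not internal. Toss the coin opposite to the next coin of the test, unless this has just been done at a gate, and go home. Each resulting state is within $3\lambda/2$ of the corresponding link window and differs from it. By Lemma 3 it is not a window.

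Now suppose the slip is internal, in a segment $A$ of type $j$. Let $S_t$ be the set of segment windows with phase $t$ and with the same test and group as $A$. Play as follows:

$$\text{toss coin 2 if the newest }r-1\text{ symbols have }Y\equiv1\ (\mathrm{mod}\ 3),\text{ and coin 1 otherwise.}\tag{2.2}$$

Under (2.2), a code word can result only when those $r-1$ symbols have $Y\equiv0$ and the new outcome is a head. The overwritten symbol is then a head if the previous state was a code word, and a tail if it was not.

Until the origin is reached, the distance from the state to $S_t$ grows by at most one per toss. Stop playing (2.2) as soon as one of the following holds, taking the first that applies.

(i) *The state is a window.* By Lemma 3 it lies in $S_t$, so it is a code word. The slip was not a code word. At the last entry into the code, a tail of $A$ was replaced by a head. After that only heads were replaced, and by heads. The origin has not been passed, so the new key is smaller than that of $A$. We are in an earlier segment.

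(ii) *The distance to $S_t$ is $2\ell+1$.* Toss coin 1 for $2\ell$ steps. Suppose a window were met after $n\le2\ell$ steps. Compare it with the $n$th successor, along the test, of a nearest member of $S_t$. By Lemma 3 it is that successor, or an inner window of the same test, group and phase. Either way its $n$th predecessor lies in $S_t$. That predecessor is within distance $n$ of the state at which we stopped, a contradiction.

(iii) *The phase is $t_j$.* Let $x$ be a nearest member of $S_{t_j}$. If $x$ is a link window, deviate once from its continuation and go home, as in the noninternal case.

Otherwise $x$ is parked. Compare the first coordinate of our site with that of $x$. If ours is larger, or if they are equal and our oldest coin is 1, toss coin 2 for $2\ell$ steps. In the other cases toss coin 1 for $2\ell$ steps. These steps lie in the pause, so after each of them our site differs from that of $x$. By Lemmas 2(iii) and 3, every window not far from the corresponding successor of $x$ has the site of $x$. So no window is met.

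After a run of $2\ell$ equal coins in (ii) or (iii), go home. The run remains in memory, so the state is not a segment window. By Lemma 3 the only link window it could equal is the successor being followed, and that contains no such run.

Finally we check that no other trap is entered. This is clear once $n_0$ coins of the home pattern have been tossed. Before then, after an internal slip, the state is within $5\ell$ of a window whose last $\lambda$ coins contain more than $9\ell$ disjoint copies of $221$. It is therefore in no trap.

After any other slip, once we have deviated, the last $\lambda$ coins begin with at least $\lambda-n_0$ consecutive coins of the test, followed by the deviating coin. Suppose they follow a pattern. Then all but fewer than $\ell$ of those test coins lie in $x^0$ or in $f$. In the first case the pattern is the home pattern. In the second case the deviating coin breaks it. ∎

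These strategies can be replaced by one which depends only on the state. The neighborhoods of radius $3\lambda/2$ of different tests are disjoint. Within one of them, consider a state which is neither a window nor in a trap. Give it the lexicographically least pair $(k,n)$, if any, such that some strategy forces arrival at home or in $A_1,\dots,A_k$ within $n$ tosses, subject to the restrictions of Lemma 4. Here $k=0$ means arrival at home. Toss the first coin of such a strategy. Each toss either completes the arrival or decreases the pair, so Lemma 4 continues to hold.

*2.6. The rule.* Let $\beta>0$ be small, let $K^*=\max_eK_e$, and let $\nu_i$ be the period of the pattern of vertex $i$.

1. In a trap, continue its pattern. The exception is the first window $x^0$ of a test $e$ leaving $i$. There, toss the other coin, and so start the test, with probability $c_e\nu_i\beta^{K^*-K_e+1}$.
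2. At any other window of $w_e$, toss the next coin of the test. At a gate, do so only with probability $\beta$, and otherwise toss the other coin.
3. At a state which has a pair $(k,n)$, use the recovery strategy.
4. Everywhere else, toss coin 1.

From the last window of $w_e$, either outcome leads into the trap of the final vertex of $e$.

**3. The performance of the rules.** We first evaluate the rule just described, then choose the network, and then bound the performance of all rules.

*3.1. Proof of the Proposition.* Let $\omega=e^{2\pi i/3}$. The indicator of the code is $(1+\omega^Y+\omega^{2Y})/3$, and for one uniform symbol $E\omega^Y=\frac14$. Characteristic functions now show that the code has asymptotic density $\frac13$, and that $V/\sqrt r$ has limit law $\gamma$ on it.

Each symbol written by a wheel lies in $r$ of its states. There are at most $4^r/(r2^d)$ wheels, and opening and linking a wheel changes the symbol counts by $O(r)$. This proves (2.1). A segment whose states have $h$ heads contains $(2^d+1)h$ heads, so the assertions about twins and cousins also hold.

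In the rest of this proof, implied constants may depend on $r$, the network and the $c_e$, but not on $\theta$ or $\beta$.

Number the windows of a test $x_0,x_1,\dots$. Let $g_k$ be the probability of the step from $x_{k-1}$ to $x_k$. Let $y_k$ be the probability, from $x_k$, of completing the test before next being in the home trap. A slip at the step into $x_k$ leads home or to an earlier segment. In the latter case, completion requires passing a gate and then revisiting $x_{k-1}$, and a refusal at the gate leads home. Hence

$$g_ky_k\le y_{k-1}\le g_ky_k+\beta y_{k-1}.$$

Multiplying these inequalities gives

$$y_0=(1+O(\beta))\,c_e\nu_i\beta^{K^*}P_\theta(w_e)/P_\theta(x^0).\tag{3.1}$$

Every state leads to a trap with probability one. The time between successive visits to gates or traps is bounded, because each recovery goes backward. Each visit to a gate sends the process home with probability $1-\beta$. So an excursion from the traps has expected length $O(1)$, and every stationary law $\pi$ gives the traps total mass $1-O(\beta)$.

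Let $m_i$ be the mass of trap $i$, and let $J_i$ be the stationary rate of departures from it, which equals the rate of arrivals. The masses of the $\nu_i$ phases of its pattern differ by $O(J_i)$. An arrival or a departure occurs during $r$ given tosses with probability $O(J_i)$. Therefore

$$\pi(x^0)=m_iP_\theta(x^0)/\nu_i+O(J_i).$$

Also $J_i=O(\beta)\sum\pi(x^0)$, summed over the tests leaving $i$. All these words $x^0$ have the same value of $P_\theta$. It follows that

$$\pi(x^0)=(1+O(\beta))\,m_iP_\theta(x^0)/\nu_i .$$

With (3.1), this shows that the $m_i$ satisfy the balance equations for the rates $(1+O(\beta))c_eP_\theta(w_e)$.

By the Markov chain tree formula [5], the stationary mass of a vertex is proportional to the sum, over spanning trees directed toward it, of the products of their rates. Hence $m_i=\mu_\theta(i)+O(\beta)$. The limiting expected frequencies from any initial state form a stationary law, and in trap $i\in\{1,2\}$ the last coin tossed is $i$. Take $\beta$ small. ∎

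*3.2. Proof of Theorem 1.* Put $s=\log(p_1p_2/q_1q_2)$. A word with $H$ heads and $T$ tails has

$$P_\theta(w)=(p_1p_2)^{H/2}(q_1q_2)^{T/2}\,e^{(aX+bY)/2}.\tag{3.2}$$

A test should lead toward coin 1 when $|a|X+|b|Y>0$. If $X$ and $Y$ have opposite signs, this depends on the unknown ratio $b/a$. For close coins $b/a$ is nearly $e^{s/2}$, and by (3.2) the rates can be made sensitive to $s$.

We may assume that $\eta$ is small, and it suffices to prove the theorem with $O(\eta)$ in place of $\eta$. Fix an even $n\ge1/\eta$. Let $Q_0=\{x>0,y>0\}\subset\mathbb R^3$. For $1\le j\le n$, let $Q_j$ be the open wedge in which $(x,-y)$ has polar angle between $(j-1)\pi/(2n)$ and $j\pi/(2n)$. Call $\int_U(|x|+|y|)\,d\gamma$ the *size* of a set $U$. Make three choices in order.

1. Choose finite unions of closed boxes $C_j\subset Q_j$, omitting total size less than $\eta$.
2. Choose small closed balls $O_1,\dots,O_n,O',O''$ with $\gamma(O')<\gamma(O'')$. All their images under sign changes are to be disjoint from each other and from those of the $C_j$, and to have total size less than $\eta$.
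3. For $j\ge1$, replace $C_j$ by finitely many disjoint closed boxes inside it, each of measure less than $\gamma(O_j)$. Again omit total size less than $\eta$.

The network has hubs $h_0,\dots,h_{n+1}$. To *join $i$ to $i'$ by $U$* means to put $U$ on the edge $i\to i'$ and its image under $(x,y,z)\mapsto(-x,-y,z)$ on the reverse edge, both with $c_e=1$.

Join $h_n$ to $h_{n+1}$ by $C_0$. For each $j\ge1$, make a path of new vertices $i_0,\dots,i_l$, joined successively by the boxes of $C_j$. By (3.2), the logarithm of the product of forward rates divided by the product of backward rates is

$$v_0=a\,\alpha_0+b\,\beta_0\quad\text{for }C_0,\qquad v_j=a\,\alpha_j-b\,\beta_j\quad\text{for path }j,$$

where the $\alpha_j,\beta_j$ are positive and independent of $\theta$. Integrating (2.1) in polar coordinates gives, with errors totalling $O(\eta N)$,

$$(\alpha_0,\beta_0)\approx\frac N2(1,1),\qquad(\alpha_j,\beta_j)\approx\frac N2\int_{(j-1)\pi/(2n)}^{j\pi/(2n)}(\cos\phi,\sin\phi)\,d\phi.\tag{3.3}$$

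Let $\zeta>0$ be small. Attach path $j$ to its hubs by eight edges.

- The *straight* edges $h_{j-1}\leftrightarrow i_0$ and $i_l\leftrightarrow h_j$ carry the four images of $O_j$ with $z<0$. They have $c_e=\zeta(\alpha_j/\beta_j)^{n_j}$.
- The *crossed* edges $h_{j-1}\leftrightarrow i_l$ and $i_0\leftrightarrow h_j$ carry the other four images. They have $c_e=\zeta$.

Here $n_j$ is the number of heads in a crossed word minus the number in a straight word. By (2.1), $n_j/N$ has a positive limit. Apart from the last factor in (3.2), the logarithm of the ratio of a straight rate to a crossed rate is

$$k_j=n_j\big(\log(\alpha_j/\beta_j)-s/2\big).$$

Finally, the edges $h_0\to2$ and $h_{n+1}\to1$ carry twin images of $O'$, with $c_e=1$. Their reverses carry twin images of $O''$, with $c_e=\zeta$.

We compute $\mu=\mu_\theta$. Constants in $O(\zeta)$ may depend on $r$ and the network, but never on $\theta$. By (2.1), each symbol occurs $(\gamma(U_e)/12+o(1))4^r$ times in $w_e$. Also $p_1q_1p_2q_2\le e^{-D}$. Thus, for a constant $c>0$ and large $r$,

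$$\gamma(U_e)>\gamma(U_{e'})\quad\Longrightarrow\quad P_\theta(w_e)\le e^{-c4^rD}P_\theta(w_{e'})\ \text{ for all }\theta.\tag{3.4}$$

The hubs are cut vertices, so each piece between successive hubs is in balance by itself. The net current $J$ is constant along path $j$. Suppose $J\ge0$; the other case is symmetric. Then $J$ is at most $\mu(i_l)$ times the sum of the two rates from $i_l$ to the hubs. Moreover every vertex of the path has mass at least $\mu(i_l)e^{-O(ND)}$. By (3.4) and $N=o(4^r)$, the current is $O(\zeta)$ times the backward flow on any edge of the path. Hence

$$\mu(i_l)/\mu(i_0)=e^{v_j+O(\zeta)}.$$

Balance at the two hubs now gives

$$\log\frac{\mu(h_j)}{\mu(h_{j-1})}=G(v_j,k_j)+O(E_jD)+O(\zeta),\qquad G(v,k)=\log\frac{1+e^{v+k}}{e^v+e^k},$$

where $E_j$ is the sum of $|X|+|Y|$ over the eight attaching words. The $E_j$, together with the corresponding sum for the four edges at vertices 1 and 2, total $O(\eta N)$. Consequently

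$$\log\frac{\mu(1)}{\mu(2)}=\Lambda+O(\eta ND)+O(\zeta),\qquad\Lambda=v_0+\sum_{j=1}^nG(v_j,k_j).\tag{3.5}$$

The masses of the vertices other than 1 and 2 have ratios $e^{O(ND)+O(\zeta)}$. By (3.4) their total is $O(\zeta)$.

The function $G$ is odd in each variable. For $k\ge0$,

$$\max(0,1-2e^{|v|-k})\le\partial G/\partial v=\psi(v+k)-\psi(v-k)\le1.\tag{3.6}$$

Relabelling the coins negates $a$ and $b$ and fixes $s$, so it negates $\Lambda$. We may therefore assume $a,b>0$.

Suppose $a\ge b$. Then $p_1q_1\ge p_2q_2$, so $p_1+p_2\le1$ and $s\le0$. For $1\le j\le n/2$ we have $\alpha_j>\beta_j$, so $v_j$ and $k_j$ are positive and $G\ge0$. For $j>n/2$ we have $|G|\le|v_j|\le a\beta_j$. By (3.3),

$$\Lambda\ge\frac N2\Big(a+b-\frac a{\sqrt2}\Big)-O(\eta ND)\ge(0.14-O(\eta))ND.\tag{3.7}$$

The case $b\ge a$ is symmetric.

Now suppose $D\le\delta$. By the mean value theorem, $b/a=\tilde p/\tilde q$ for some $\tilde p\in[p_2,p_1]$ and $\tilde q\in[q_1,q_2]$. Hence $|\log(b/a)-s/2|\le D$.

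Suppose $\log(\alpha_j/\beta_j)$ differs from $\log(b/a)$ by at least $\eta$, and let $\delta\le\eta/2$. Then $k_j$ has the sign of $v_j$, and $|k_j|\ge n_j\eta/2$. For small $\delta$ and large $r$ this exceeds $|v_j|+\sqrt N$, and (3.6) gives $G\ge(1-\eta)|v_j|$. For the remaining $j$ we have $|v_j|=O(\eta\,b\beta_j)$. Therefore

$$\Lambda\ge\frac N2\Big(a+b+\int_0^{\pi/2}|a\cos\phi-b\sin\phi|\,d\phi\Big)-O(\eta ND)=(1-O(\eta))ND,\tag{3.8}$$

since the integral equals $2D-a-b$.

All constants multiplying $\eta$ are absolute. Take $\zeta$ small and apply the Proposition. Then (3.5), (3.7) and (3.8) give the theorem. ∎

*3.3. Proof of Theorem 2.* Fix a rule and one of its closed communicating classes. The class does not depend on $\theta$. If it uses only one coin then $F=0$, so assume it uses both. Let $P$ be its transition matrix, $\pi$ its stationary law, and $A$ the set of its states whose newest coin is 1.

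Let $p_1>p_2$, and move the parameters linearly, in unit time, from $(p_2,p_1)$ to $(p_1,p_2)$. Let $I$ be the derivative of $\log[\pi(A)/\pi(A^c)]$. The integral of $I$ is the sum of the log odds of the better coin under the two labellings. So it suffices to prove, uniformly, that

$$|I|\le(2+o(1))ND+O(4^rD^2).\tag{3.9}$$

Let $\sigma$ assign to each symbol the derivative of the logarithm of the probability of its outcome. At $1H,2H,2T,1T$ its values are $a,-a,b,-b$, up to $O(D^2)$. Its sum over the symbols of a state is $S=aX+bY+O(rD^2)$.

Put $g=1_A/\pi(A)-1_{A^c}/\pi(A^c)$, and solve $h-Ph=g$. Let $(x_n)$ be the stationary chain, $z_n$ its newest symbol, and $h_n=h(x_n)$. Differentiating $\pi P=\pi$ gives $I=E[\sigma(z_0)h_0]$. Since $E|g|=2$, replacing $h_j$ by $h_{j+1}$ in $E[\sigma(z_0)h_j]$ changes it by $O(D)$. Hence

$$I=r^{-1}E[S(x_0)h_0]+O(rD).\tag{3.10}$$

We shall round $h$ to a function which seldom changes, and then bound the rounding error by a dimension count.

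*Crossings.* For a level $t$, write

$$(h_{j+1}-t)^+=(h_j-t)^++1_{\{h_j>t\}}(h_{j+1}-h_j)+K_j .$$

Convexity gives $K_j\ge0$, and stationarity gives $EK_j=E[g;\,h>t]\le1$. Put $L=\lfloor r/2\rfloor$. For $B\subset\{h\le t\}$,

$$E[(h_L-t)^+;\,x_0\in B]\le\sum_{j<L}E[K_j;\,x_0\in B]+s_B\le3L,\tag{3.11}$$

where $s_B=\sum_{j<L}E[|g(x_j)|;\,x_0\in B]$. If $B$ cannot be visited twice in $L$ consecutive times, stationarity improves the bound $3L$ to $1+s_B$. The same bounds hold for downward crossings.

*Rounding.* Put $\varepsilon=2^{-r/20}$. Let $Q(u)$ be the product of the probabilities of the newest $L$ outcomes of $u$. Then $P^L(v,u)\le Q(u)$, and $\sum_uQ(u)\le4^{r-L}2^L$.

Choose levels greedily, including $\min h$ and $\max h$, so that each open gap between consecutive levels has $Q$-mass at most $\varepsilon^2$. The number of gaps is $J=O(2^{8r/5})$. Let $\bar h$ be $h$ rounded to the nearest level, with ties downward, and put $w=|h-\bar h|$. The midpoint divides each open gap into two *cells*, and belongs to the lower one.

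Consider a gap of width $\Gamma$, and let $M$ be the set of states with $h$ in its closed middle half. From $M$, the value $h_L$ lies outside the gap with probability at least $\frac12$. Applying (3.11) at the two quarter points gives

$$\Gamma\pi(M)\le48L.\tag{3.12}$$

If the midpoint separates $h_0$ from $h_L$, then either $x_L\in M$ or the overshoot is at least $\Gamma/4$. Summing (3.11) and (3.12) over the gaps gives

$$E|\bar h(x_L)-\bar h(x_0)|=O(JL).\tag{3.13}$$

Each $\sigma(z_n)$ has conditional mean zero given the past, so $E[S(x_0)\bar h(x_{-3L})]=0$. Thus

$$|I|\le r^{-1}\sum_v\pi(v)w(v)|S(v)|+o(ND).\tag{3.14}$$

Define a flow by $\varphi(v,u)=\pi(v)P^L(v,u)w(u)$. From $h=P^Lh+\sum_{j<L}P^jg$ and (3.13),

$$\pi(v)w(v)\le\sum_u\varphi(v,u)+e(v),\qquad e(v)\ge0,\qquad\sum_ve(v)=O(JL).\tag{3.15}$$

*Discarding part of the flow.* Call $(v,u)$ *proper* if $h(v)$ and $h(u)$ lie in the same cell and $w(v)\le\varepsilon w(u)$. By (3.11) at $t=h(v)$, the proper flow out of any one state is at most $3L/(1-\varepsilon)\le2r$.

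The flow entering a cell from outside is $O(L)$. For flow across its end level this follows from (3.11). For flow across the midpoint, use (3.12) if $u\in M$. If $u\notin M$, then $w(u)$ is at most the overshoot, and (3.11) applies again.

The improper flow within cells is at most $\varepsilon\sum\pi w$. Indeed it has $w(u)<w(v)/\varepsilon$, and the probability of being in the same cell after $L$ steps is at most $\varepsilon^2$.

The total flow is $\sum\pi w$. These bounds show that it is $O(r4^r)$, and hence that the improper flow totals $O(\varepsilon r4^r)$.

*The dimension count.* Fix $k$. A *fibre* is the set of states of the class having given newest $r-k$ symbols. It has at most $4^k$ members. The rows $\varphi(v,\cdot)$ of a fibre span a space of dimension at most

$$d_k=1+(1+4+\dots+4^{k-1})=(4^k+2)/3.$$

To see this, follow the next $k$ tosses from $v$. For a continuation $y$ of length less than $k$ and a coin $i$, let $\rho_v(y,i)$ be the product of the probabilities with which the rule chooses the coins of $y$ and then $i$. The sum $\rho_v(y,1)+\rho_v(y,2)$ is the preceding product, or 1 if $y$ is empty. So all these products are fixed linear combinations of the constant 1 and the numbers $\rho_v(y,1)$. On a fibre they determine $P^k(v,\cdot)$ linearly, and hence also $P^L(v,\cdot)$.

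Call a fibre $B$ *regular* if its common suffix has no period less than $L$, if $s_B\le\sqrt\varepsilon$, and if its improper outflow is at most $\sqrt\varepsilon$. Only $O(\sqrt\varepsilon\,r4^r)$ fibres are irregular. Their outflow therefore contributes $o(ND)$ to (3.14).

We claim that the proper flow out of a regular fibre $B$ is at most $d_k+o(1)$. Order the cells arbitrarily, and order pairs (cell, real number) lexicographically. Put

$$v_-=(\text{cell of }v,\ w(v)),\qquad u_+=(\text{cell of }u,\ \varepsilon w(u)).$$

A proper pair defines an interval $[v_-,u_+]$ within one cell. A pair with $u_+<v_-$ is improper.

The fibre cannot be visited twice in $L$ consecutive times. So by the improved form of (3.11), the proper pairs from $B$ whose intervals contain a given point have total flow at most

$$\kappa=(1+\sqrt\varepsilon)/(1-\varepsilon).$$

Start with $\tau_0=-\infty$. Let $\tau_i$ be the least point for which the intervals contained in $(\tau_{i-1},\tau_i]$ have flow at least $1/r$, as long as such a point exists. The intervals with left end in $(\tau_{i-1},\tau_i]$ then have flow at most $\kappa+1/r$. If there are at most $d_k$ steps, the whole proper flow is at most $d_k(\kappa+1/r)+1/r$, as claimed.

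Otherwise form a square matrix of order $d_k+1$. Its $(i,j)$ entry is the sum of $\varphi(v,u)$ over $v\in B$ with $v_-\in(\tau_{i-1},\tau_i]$ and over $u$ with $u_+\in(\tau_{j-1},\tau_j]$. Its rank is at most $d_k$. But its diagonal entries are at least $1/r$, those below the diagonal are at most $\sqrt\varepsilon$, and all are at most $3r4^k$. Its determinant is therefore at least

$$r^{-d_k-1}-(d_k+1)!\,\sqrt\varepsilon\,(3r4^k)^{d_k},$$

which is positive for large $r$. This contradiction proves the claim.

Changing the oldest $k$ symbols changes $S$ by $O(kD)$. From (3.14), (3.15) and the claim,

$$|I|\le\frac{d_k+o(1)}{4^k\,r}\sum_{x\in\Sigma^r}|S(x)|+o(ND).$$

The central limit theorem gives, uniformly in the direction of $(a,b)$,

$$4^{-r}\sum_x|S(x)|=(1+o(1))D\sqrt{r/\pi}+O(rD^2).$$

Since $k$ is arbitrary and $d_k/4^k\to\frac13$, this proves (3.9). ∎

*3.4. Proof of Theorem 3.* Apply Theorem 1 with $\varepsilon=\exp(-4^r)$, letting $\eta\to0$ so slowly that $r\ge r_0$ and $\delta\ge r^{-1/2}$. This defines $R_r$.

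When $D\le\delta$, the lower bound in (a) follows from $\sup_{x\ge0}[\psi(x)-\psi((1-\eta)x)]\to0$. When $D>\delta$, it follows from $\psi(ND/8)\to1$. The upper bound follows from Theorem 2 when $ND\le r$, and from $\psi(ND)\to1$ otherwise.

For (b), the hypothesis $\sqrt r\,D\to0$ gives $4^rD^2=o(ND)$ and $\varepsilon=o(e^{-ND})$. So the bounds of Theorems 1 and 2 agree to first order.

For (c), observe that

$$D\ge|a+b|/\sqrt2\ge2\sqrt2\,|p_1-p_2|,$$

with asymptotic equality as $p_1,p_2\to\frac12$. By Theorem 1 the maximum loss of $R_r$ is at most

$$\frac{1+o(1)}{2\sqrt2\,N}\max_{x>0}x\psi(-x).$$

For the converse, take $p_1+p_2=1$ with $ND$ equal to the maximizing $x$, and apply Theorem 2. ∎

Table I compares the rules. Its first three entries are taken from [12].

TABLE I

*Logarithm of the limiting ratio of tosses with the better coin to tosses with the worse ($p_1>p_2$)*

| Rule | Logarithm of the ratio |
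|---|---|
| Robbins | $rb$ |
| Randomized Robbins, least upper bound | $a+rb$ |
| Randomized memory wheel, least upper bound | $(2^{r-1}-2)a+2^{r-1}b$ |
| $R_r$, in the range of Theorem 3(b) | $\sim4^r\sqrt{a^2+b^2}\,/\,(6\sqrt{\pi r})$ |
| Supremum over rules designed for $\theta$, same range | $\sim4^r\sqrt{a^2+b^2}\,/\,(6\sqrt{\pi r})$ |

**4. Related problems.** The first three entries of Table I are linear in $(a,b)$. No sequence of rules with linear log ratio, however long its tests, can satisfy Theorem 3(a). Indeed every pair $a,b>0$ arises from some $\theta$, and linear functions cannot converge to $\sqrt{a^2+b^2}$ on a quarter circle. The straight and crossed edges of Section 3.2 supply the necessary nonlinearity.

For a fixed pair of coins, the rules $R_r$ have loss at most $\exp(-c4^r/\sqrt r)$ for large $r$, with $c=c(\theta)>0$. We do not claim that their constant in this exponent is best: the logarithmic optimality in Theorem 3(b) is proved only for $D=o(r^{-1/2})$. The construction needs very large $r$, and we give no estimate of the time taken to approach the limiting proportions. We also leave open whether nonrandomized rules can satisfy Theorem 3(a).

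Other kinds of memory lead to different answers. Cover and Hellman [3] allow an arbitrary finite automaton and assume the coins known up to labelling. Cover [2] allows a clock, and then the loss can be made zero.

**5. Acknowledgment.** Several ideas above are borrowed. Rare entry into a test comes from Samuels [12], and is also central to Hellman and Cover [7]. Long tests with distinct windows go back to the memory wheels of Smith and Pyke [13]. Cyclic copying of the memory is used, for the coins alone, in [6]. Lemma 1 adapts the method of random padded partitions (see [9]). The dimension $d_k$ comes from the sequence form of a game [14], and the identity preceding (3.11) is the discrete Tanaka formula.
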